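\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\sA}{\mathsf A}
\newcommand{\sB}{\mathsf B}

\title{Fixed and Increasing Domain Minimax Rates for the Roughness and Scale of Gaussian Random Fields under Unknown Blur}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately the roughness and scale of a two-dimensional power-law Gaussian random field can be estimated from $N$ pixels, each of which averages the field against the same unknown point spread function of bounded support. Put $\ell_N=\log N/\log\log N$. The minimax rate for the roughness is $\ell_N^2N^{-1/2}$. The rate for the scale is slower by a factor $\log\log N$ under increasing-domain asymptotics and by a factor $\log N$ under fixed-domain asymptotics. These rates are attained by a two-scale moment estimator that cancels the blur without estimating it. The matching lower bounds hold even if the blur is confined to an arbitrarily small fraction of a pixel. Integer values of the roughness are exceptional: the separation rate for testing a given value is $\ell_N^2N^{-1/2}$ at a noninteger and $\ell_N^{1/2}N^{-1/2}$ at an integer.
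\end{abstract}

\section{Introduction}\label{sec:intro}

The local variation of an isotropic Gaussian surface is commonly summarized by a scale $\phi_1>0$ and a roughness $\phi_2>0$. The power-law field $X$ on $\R^2$ has no other parameters. It is the intrinsic random function \citep{Matheron} with generalized covariance $\phi_1K_{\phi_2}$, where
\[
K_\phi(h)=\Gamma(-\phi)|h|^{2\phi}\quad(\phi\notin\Z),\qquad
K_\phi(h)=\frac{2(-1)^{\phi+1}}{\phi!}|h|^{2\phi}\log|h|\quad(\phi\in\Z).
\]
\citet{KS} observe $X$ on $\Lambda_n=\{0,\dots,n-1\}^2$, with $N=n^2$, and estimate $\phi_2$ at rate $N^{-1/2}$ by comparing bilinear differences at steps one and two. Their estimator rests on an exact scaling identity for point values.

A pixel in an image or a sky map, however, is a weighted average, and the weights are seldom known exactly. Averaging generally changes the two steps by different factors, which destroys the identity. We ask what can be learned about $(\phi_1,\phi_2)$ when the weights are known only to be local.

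\paragraph{Blurred observations.}
Fix $R>0$ and let $\mathcal K_R$ be the set of probability measures on $\{|x|\le R\}$. For an unknown $\kappa\in\mathcal K_R$ we observe
\[
Y_t=\int X(t+x)\,\kappa(\mathrm dx),\qquad t\in\Lambda_n.
\]
This is the increasing-domain (ID) design. In the fixed-domain (FD) design, $X(t+x)$ is replaced by $X((t+x)/n)$.

A \emph{contrast} is a finitely supported function $a$ on $\Z^2$ that annihilates polynomials of degree at most $\lfloor\phi_2\rfloor$. We write $\hat a(\omega)=\sum_ta_te^{i\omega\cdot t}$, and use the same convention for functions and measures. In the ID design, $\sum_ta_tY_t$ is centered Gaussian with variance
\begin{equation}\label{eq:model}
\phi_1c(\phi_2)\int_{\R^2}|\hat a(\omega)|^2|\hat\kappa(\omega)|^2|\omega|^{-2-2\phi_2}\dd\omega,
\qquad c(\phi)=4^\phi\,\Gamma(1+\phi)/\pi .
\end{equation}
As usual for intrinsic models, the data are the contrasts on $\Lambda_n$. Our procedures use only differences of one fixed order. Our lower bounds allow the use of all contrasts.

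\paragraph{Our contribution.}
Let $\ell_N=\log N/\log\log N$ and $r_N=\ell_N^2N^{-1/2}$.
\begin{enumerate}
\item \textbf{Estimation without knowledge of the blur.} We construct an estimator of $\phi_2$ with error $O_p(r_N)$. The error in $\log\phi_1$ is $O_p(r_N\log\log N)$ under ID and $O_p(r_N\log N)$ under FD asymptotics. The estimator does not depend on $R$.
\item \textbf{Matching lower bounds.} None of these rates can be improved, however small $R$ is (Theorem~\ref{thm:ID} and Corollary~\ref{cor:FD}). In particular, root-$N$ estimation is impossible.
\item \textbf{An exception at the integers.} The separation rate for testing $\phi_2=\phi_0$ is $r_N$ if $\phi_0\notin\Z$ and $\ell_N^{1/2}N^{-1/2}$ if $\phi_0\in\Z$ (Theorem~\ref{thm:test}).
\end{enumerate}

The exponents have a simple informal explanation. Blur multiplies the covariance at lag $h$ by a power series in the inverted lag $z=h/|h|^2$, and only degrees up to $L\asymp\ell_N$ matter. A change of roughness multiplies it, to first order, by an affine function of $\log|z|$. A polynomial of degree of order $L$ can be adjusted freely at the lattice points with $|h|\lesssim L$. It is therefore constrained only on $|z|\lesssim1/L$, where it resolves features of size $L^{-2}$. So blur can imitate a change of roughness out to lag $J\asymp L^2$, which leaves $N/J^2$ effective observations. For integer $\phi$ the kernel $K_\phi$ is polyharmonic, only $O(L)$ polynomials occur, and the imitation stops at $J\asymp L^{1/2}$.

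\section{Related Work}\label{sec:related}

\paragraph{Point observations.}
Increment-based estimators of roughness were studied by \citet{IL} on the line and by \citet{CW} and \citet{ZS} in the plane. \citet{KS} give joint limit laws for roughness and scale. We borrow their bilinear differences, the two-scale comparison, and the rescaling that carries ID results to the FD design. \citet{Ca,Cb} develops spectral moment estimators and an efficiency theory for stationary fields with a power-law expansion at high frequencies, with or without independent measurement error. These works concern parametric models for point values, whereas $\kappa$ is an infinite-dimensional nuisance acting at the scale of the mesh.

\paragraph{Change of support.}
The effect of averaging with known weights is classical in geostatistics \citep{CD,GY}. In image processing, an assumed power-law spectrum is used to recover an unknown blur \citep{GF}. We know of no minimax theory for the exponent when the blur is unknown.

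\paragraph{Semiparametric long memory.}
The closest statistical results concern time series of length $N$ whose spectral density is a power times an unknown smooth function. Finite smoothness costs a power of $N$ \citep{GRS,AS}, and analytic classes give the rate $(\log N/N)^{1/2}$ \citep{IMS}. In our problem, aliasing adds a second unknown smooth function to the spectrum. For time series with both a multiplicative and an additive nuisance, \citet{FNN} obtain rates within an arbitrarily small power of $N^{-1/2}$. Lower bounds for such classes do not apply here, because our two nuisance functions come from one positive measure of small support. We obtain the exact rate for this class, in the plane.

\paragraph{Approximation theory.}
Our lower bound is a lattice relative of the approximation property of nonlocal equations found by \citet{DSV} and quantified by \citet{RS}. Lemma~\ref{lem:sampling} is in the spirit of \citet{CR} and uses the localization of incomplete polynomials \citep{Lorentz}. The stencil in Section~\ref{sec:integer} comes from the linear relation among coherent states on the von Neumann lattice \citep{Perelomov}. We use it to localize a polyharmonic cardinal spline \citep{MN}. The versions of these facts that we need are proved below.

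\section{Methodology: Bilinear Differences and Long-Lag Moment Estimators}\label{sec:method}

\paragraph{Notation.}
The parameter set $\Theta$ is a compact rectangle in $(0,\infty)^2$ with nonempty interior, and $[\phi_-,\phi_+]$ is its range of $\phi_2$. We abbreviate $\phi=\phi_2$ and $\alpha=2+2\phi$, and put $\T^2=(-\pi,\pi]^2$. Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, do not depend on $n$, $\phi_1$ or $\kappa$. In the estimation upper bounds they are also uniform in $\phi\in[\phi_-,\phi_+]$. Throughout, $n$ and the degree $L$ are sufficiently large. We work in the ID design until Section~\ref{sec:FD}.

\paragraph{Bilinear differences.}
Fix an integer $m\ge2$ with $m>\phi_+$. Let $D^{(m)}_{[r]}$ be the product of the $m$th differences at step $r$ in the two coordinates. The field $Z=D^{(m)}_{[1]}Y$ is stationary. By \eqref{eq:model} and $|\hat\kappa|\le1$, its spectral density satisfies
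\begin{equation}\label{eq:fZ}
f_Z(\lambda)\lesssim\phi_1|\lambda|^\gamma\quad(\lambda\in\T^2),\qquad\gamma=4m-\alpha\in(2,4m).
\end{equation}
Its covariance is $C_Z=\phi_1K_\phi*\mu$, where the signed measure $\mu$ is defined by
\[
\hat\mu=\sigma|\hat\kappa|^2,\qquad\sigma(\omega)=|1-e^{i\omega_1}|^{2m}|1-e^{i\omega_2}|^{2m}.
\]
This measure has total variation at most $16^m$ and is supported in the disc of radius $R'=2R+2m$.

\begin{lemma}[Expansion in the inverted lag]\label{lem:expansion}
For $|h|\ge C$,
\[
C_Z(h)=\phi_1|h|^{2\phi}\sum_{j\ge4m}p_j\bigl(h/|h|^2\bigr),
\]
where $p_j$ is a homogeneous polynomial of degree $j$ with $|p_j(z)|\le C^j|z|^j$. The leading polynomial $p_{4m}$ does not depend on $\kappa$ and is continuous in $\phi$. Its coefficient of $z_1^{4m}$ is
\[
a_*(\phi)=(-1)^m\,\frac{(2m)!\,\Gamma(m-\phi)\,\Gamma(4m-2\phi)}{m!\,\Gamma(2m-2\phi)}\ne0 .
\]
\end{lemma}

Let $I$ be a central square of $\Lambda_n$ with side $\lceil n/2\rceil$. For $|h|\le n/5$ put $\widehat C(h)=|I|^{-1}\sum_{t\in I}Z_tZ_{t+h}$.

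\begin{lemma}[Variance bound]\label{lem:variance}
For real weights $b$ supported in $|h|\le n/5$,
\[
\Var\Bigl(\sum_hb(h)\widehat C(h)\Bigr)\lesssim\frac{\phi_1^2}{N}\int_{\T^2}|\hat b(\lambda)|^2\bigl(|\lambda|^{2\gamma}+n^{-1}\bigr)\dd\lambda .
\]
\end{lemma}

\paragraph{Weights that cancel the blur.}
For an integer $L$ and a constant $C_0$, set
\[
J=C_0L^2,\qquad u_h=Jh/|h|^2,\qquad\Omega=\{h\in\Z^2:J/(2L)\le|h|\le JL\}.
\]
Let $\|P\|_L$ be the maximum of $|P|$ on $[-L,L]^2$.

\begin{lemma}[Sampling on the inverted lattice]\label{lem:sampling}
There is an absolute constant $C_0$ such that every real polynomial $P$ of degree at most $L$ satisfies $\|P\|_L\le4\max_{h\in\Omega}|P(u_h)|$.
\end{lemma}

Fix this $C_0$. Choose a real Schwartz function $g$ with $\hat g(\xi)=\xi_1^{4m}/(4m)!$ on $[-1,1]^2$, and put $g_r(u)=r^{4m+2}g(ru)$ for $r=1,2$.

\begin{lemma}[Weights]\label{lem:weights}
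For $r=1,2$ there are real weights $w_r(h)=J^{-2}W_r(h/J)+e_r(h)$, supported in $J/(2L)\le|h|\le JL^{12m}$, with the following properties.
\begin{enumerate}
\item[(i)] If all monomials of $P$ have degree between $4m$ and $L$, then $\sum_hw_r(h)P(u_h)$ is the coefficient of $u_1^{4m}$ in $P$.
\item[(ii)] $|\partial^\beta W_r(y)|\le C_{\beta,j}\min(|y|^j,|y|^{-4})$ for all $\beta$ and $j\ge0$. As $L\to\infty$, $W_r(y)\to|y|^{-4}g_r(y/|y|^2)$ locally uniformly on $y\ne0$.
\item[(iii)] $e_r$ is supported in $\Omega$, and $\sum_h|e_r(h)|\lesssim L^{-12m}$.
\end{enumerate}
\end{lemma}

The four lemmas are proved in Appendix~\ref{app:proofs}. The function $W_r$ is explicit, and $e_r$ solves a linear program whose size is polynomial in $L$.

\paragraph{Two-scale estimators.}
Take $L=\lceil3\ell_N\rceil$, so that $JN^{-1/2}\asymp r_N$. For a trial roughness $\psi$ define
\[
T_r(\psi)=J^{4m}\sum_hw_r(h)|u_h|^{2\psi}\,\widehat C(h),\qquad r=1,2.
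\]
At $\psi=\phi$ the two statistics have almost the same mean, whatever $\kappa$ is.

Let $Q_r$ be the average of $(D^{(m)}_{[r]}Y)_t^2$ over $I$. As a pilot $\widetilde\phi$, take the point of $[\phi_-,\phi_+]$ nearest to $\frac12\log_2(Q_{2L}/Q_L)$. Let $\widehat\phi_2$ be the smallest minimizer of $|T_1(\psi)-T_2(\psi)|$ over $\psi\in[\phi_-,\phi_+]$ with $|\psi-\widetilde\phi|\le t_0$. Here $t_0>0$ is a small constant, fixed below, that depends only on $g,m,\phi_-,\phi_+$. Finally, set
\[
\widehat\phi_1=J^{-2\widehat\phi_2}\bigl|T_1(\widehat\phi_2)/a_*(\widehat\phi_2)\bigr| .
\]

\section{Minimax rates under increasing-domain asymptotics}\label{sec:ID}

\begin{theorem}[Minimax rates]\label{thm:ID}
Let $R>0$.
\begin{enumerate}
\item[(a)] Uniformly over $\phi_1>0$, $\phi_2\in[\phi_-,\phi_+]$ and $\kappa\in\mathcal K_R$,
\[
\widehat\phi_2-\phi_2=O_p(r_N),\qquad
\log(\widehat\phi_1/\phi_1)=-2(\widehat\phi_2-\phi_2)\log J+O_p(r_N).
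\]
In particular, $\log(\widehat\phi_1/\phi_1)=O_p(r_N\log\log N)$.
\item[(b)] There is $c>0$ such that, for large $n$, all estimators $\phi_1^*,\phi_2^*$ satisfy
\[
\sup_{\Theta\times\mathcal K_R}\Pr\bigl(|\phi_2^*-\phi_2|\ge cr_N\bigr)\ge\tfrac14,\qquad
\sup_{\Theta\times\mathcal K_R}\Pr\bigl(|\log(\phi_1^*/\phi_1)|\ge cr_N\log\log N\bigr)\ge\tfrac14 .
\]
\end{enumerate}
\end{theorem}

\subsection{The upper bound}

\begin{proof}[Proof of Theorem~\ref{thm:ID}(a)]
The estimators are scale equivariant, so we take $\phi_1=1$.

\emph{The pilot.} By \eqref{eq:model},
\[
\E Q_r=c(\phi)r^{2\phi}\int\sigma(\omega)|\hat\kappa(\omega/r)|^2|\omega|^{-\alpha}\dd\omega .
\]
Since $|\hat\kappa(\omega/r)-1|\le R|\omega|/r$, the integral converges uniformly to $\int\sigma|\omega|^{-\alpha}>0$ as $r\to\infty$. The spectral density of $D^{(m)}_{[r]}Y$ is at most $r^{4m}f_Z$, so $\Var Q_r\lesssim r^{8m}/N$. Hence $\widetilde\phi$ is uniformly consistent.

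\emph{The means.} By Lemma~\ref{lem:expansion}, $\E T_r(\psi)=J^{2\phi}M_r(\psi)$, where
\[
M_r(\psi)=\sum_hw_r(h)|u_h|^{2(\psi-\phi)}\Pi(u_h),\qquad\Pi(u)=\sum_{j\ge4m}J^{4m-j}p_j(u).
\]
On the support of $w_r$ we have $|u_h|\le2L$. There the terms of $\Pi$ with $j>L$ sum to at most $J^{4m}(C/L)^L\le N^{-2}$. Since $\sum|w_r|\lesssim1$, Lemma~\ref{lem:weights}(i) gives
\begin{equation}\label{eq:twoscale}
M_r(\phi)=a_*(\phi)+O(N^{-2}),\qquad r=1,2 .
\end{equation}

Next consider the derivative $M_r'$. By Lemma~\ref{lem:weights}(iii), $e_r$ contributes $O(L^{6m+1-12m})$ to it. The remaining part is a Riemann sum, and $|\Pi(u)-p_{4m}(u)|\lesssim|u|^{4m+1}/J$. Lemma~\ref{lem:weights}(ii) and the substitution $u=y/|y|^2$ therefore give $M_r'(\psi)=H_r'(\psi-\phi)+o(1)$, uniformly in $\phi$, $\psi$ and $\kappa$, where
\[
H_r(t)=\int g_r(u)|u|^{2t}p_{4m}(u)\dd u=r^{-2t}H_1(t),\qquad H_1(0)=a_*(\phi).
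\]
The derivative of $H_1-H_2$ at zero is $a_*(\phi)\log4\ne0$. By compactness we can choose $t_0$ so that this derivative stays away from zero on $|t|\le2t_0$. Together with \eqref{eq:twoscale}, this gives
\begin{equation}\label{eq:ident}
|M_1(\psi)-M_2(\psi)|\ge c|\psi-\phi|-CN^{-2},\qquad|\psi-\phi|\le2t_0 .
\end{equation}

\emph{The fluctuations.} Apply Lemma~\ref{lem:variance} to $b(h)=w_r(h)|u_h|^{2\psi}$. By Lemma~\ref{lem:weights}(ii), the differences of order $j$ of the smooth part of $b$ have $\ell^2$ norm $O(J^{-1-j})$. Since $|\lambda|^{2\gamma}\le J^{-2\gamma}(1+|J\lambda|^{8m})$, this part contributes $O(J^{-2-2\gamma})$ to the integral. The part coming from $e_r$ has $\ell^1$ norm $O(L^{2m+1-12m})=O(J^{-1-\gamma})$, and the term $n^{-1}$ is negligible. The same bounds hold for $\partial_\psi b$.

Thus $\xi_r=J^{-2\phi}T_r-M_r$ and its derivative in $\psi$ have variance at most
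\[
CN^{-1}J^{8m-4\phi}J^{-2-2\gamma}=CJ^2/N .
\]
From $\sup\xi_r^2\lesssim\int_{\phi_-}^{\phi_+}\{\xi_r^2+(\xi_r')^2\}$ we obtain $\sup|\xi_r|=O_p(r_N)$.

\emph{Conclusion.} With probability tending to one, $\phi$ is a candidate in the minimization and all candidates lie within $2t_0$ of it. Then \eqref{eq:twoscale} and \eqref{eq:ident} give $\widehat\phi_2-\phi=O_p(r_N)$. Since $M_1'$ and $a_*'$ are bounded, $T_1(\widehat\phi_2)/a_*(\widehat\phi_2)=J^{2\phi}\{1+O_p(r_N)\}$. This is the second assertion.
\end{proof}

\subsection{Blur that imitates a change of roughness}

In this subsection $\phi>0$ is fixed, $K=K_\phi$, and $k=\lfloor\phi\rfloor$. The quantities $L$ and $J$ are chosen anew, with
\[
J=L^2\quad\text{if }\phi\notin\Z,\qquad J=L^{1/2}\quad\text{if }\phi\in\Z .
\]
Given an integer $C_1$, call a polynomial $q$ on $\R^2$ \emph{admissible} if it is real and even, has no constant term, has degree at most $C_1L$, and has coefficients bounded by $L^{C_1L}$. Define a function on $\Z^2$ by
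\[
G_q(h)=q(\nabla)K(h)\quad(h\ne0),\qquad G_q(0)=0 .
\]
The first lemma says that $G_q$ can be produced by perturbing a very narrow blur.

\begin{lemma}[Realization]\label{lem:realize}
For every sufficiently large $A$ there is $C_2$ with the following property. For large $L$ there is a smooth even probability density $\kappa_0$ supported in $|x|\le L^{-A}$ such that, for every admissible $q$, some smooth even function $\nu$ satisfies
\[
\int\nu=0,\qquad|\nu|\le L^{C_2L}\kappa_0,\qquad
\sum_{h\in\Z^2}\bigl|(K*\kappa_0*\nu)(h)-G_q(h)\bigr|\le e^{-L}.
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

For a constant $s_0$, let $S$ be the kernel whose spectral density on contrasts is $c(\phi)|\omega|^{-\alpha}(s_0-2\log|\omega|)$. It is found by differentiating $K_\phi/c(\phi)$ in $\phi$. If $\phi\notin\Z$, then
\[
S(y)=K(y)(\log|y|^2+s_1),
\]
where $s_1-s_0$ depends only on $\phi$. If $\phi\in\Z$, then $K_{\phi+t}$ agrees on contrasts with $\Gamma(-\phi-t)|y|^{2\phi}(|y|^{2t}-1)$. In that case $S(y)$ is $|y|^{2\phi}$ times a quadratic polynomial in $\log|y|$.

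\begin{lemma}[Imitation]\label{lem:imitate}
There are constants $s_0,C_1$ and a smooth even function $\Phi$, none depending on $L$, with
\begin{equation}\label{eq:symbol}
|\partial^\beta\Phi(y)|\le C_\beta(1+|y|)^{2\phi-|\beta|}\log^2(2+|y|),
\end{equation}
such that for large $L$ some admissible $q$ satisfies
\[
\sum_{h\in\Z^2}\bigl|J^{2\phi}S(h/J)+G_q(h)-J^{2\phi}\Phi(h/J)\bigr|\le e^{-L}.
\]
\end{lemma}

\begin{proof}
Identify $\R^2$ with $\C$, and write $\partial,\bar\partial$ for the complex derivatives. In both cases below the term $h=0$ vanishes.

\emph{Noninteger $\phi$.} Let $F=\vartheta*\log|\cdot|^2$, where $\hat\vartheta$ is smooth, real and even, equals one near the origin, and is supported in the unit disc. Away from the origin, the Fourier transform of $\log|u|^2$ is a multiple of $|\xi|^{-2}$. It follows that $F(u)-\log|u|^2$ and its derivatives decay faster than any power at infinity. It also follows that the directional derivatives of $F$ of all positive orders have a common bound.

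Take $s_1=F(0)$ and
\[
\Phi(y)=K(y)\{F(y/|y|^2)+\log|y|^2\}.
\]
This function vanishes to infinite order at zero and satisfies \eqref{eq:symbol}. With $z=h/|h|^2$,
\begin{equation}\label{eq:split}
J^{2\phi}S(h/J)-J^{2\phi}\Phi(h/J)=-K(h)\{F(Jz)-F(0)\}.
\end{equation}
Let $P_0$ be the Taylor polynomial of $F$ of degree $10L-1$. Since $J=L^2$, the remainder $\rho(h)=F(Jz)-P_0(Jz)$ satisfies
\[
|\rho(h)|\lesssim\frac{|Jz|^{10L}}{(10L)!}\le\Bigl(\frac{L}{3|h|}\Bigr)^{10L}.
\]
This is small for $|h|>L$. We remove it at the other lattice points by interpolation.

For $p\in\Z^2$ with $0<|p|\le L$, put
\[
\mathcal L_p(h)=\Bigl(\frac{|p|}{|h|}\Bigr)^{20L}\prod_{l=1}^2\ \prod_{|j|\le2L,\ j\ne p_l}\frac{h_l-j}{p_l-j}.
\]
There are $8L$ linear factors. Since $(h_l-j)/|h|^2=z_l-j|z|^2$ and $|h|^{-2}=|z|^2$, the function $\mathcal L_p$ is a polynomial in $z$ of degree at most $20L$, with no constant term and with coefficients of size $L^{O(L)}$. It equals one at $p$ and zero at the other nonzero lattice points of $[-2L,2L]^2$. Outside that square, the double product is at most $(2|h|)^{8L}/\{(2L)!\}^4\le(e|h|/L)^{8L}$ in modulus, so
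\[
|\rho(p)\mathcal L_p(h)|\lesssim(L/|h|)^{12L}.
\]
Consequently the even polynomial $P(z)=P_0(Jz)-F(0)+\sum_p\rho(p)\mathcal L_p$ satisfies
\[
\sum_{h\ne0}|K(h)|\,|P(z)-F(Jz)+F(0)|\le e^{-L}.
\]

By \eqref{eq:split}, it remains to write $K(h)P(z)$ as $G_q(h)$. We have $\bar z=1/h$ and
\[
\partial^j\bar\partial^lK(h)=(\phi)_j(\phi)_l\,\bar z^jz^lK(h),\qquad(\phi)_j=\phi(\phi-1)\cdots(\phi-j+1).
\]
Because $\phi$ is not an integer, $\inf_j|(\phi)_j|>0$. Expanding $P$ in the monomials $\bar z^jz^l$ therefore gives an admissible $q$.

\emph{Integer $\phi$.} Take $s_0=0$ and $\Phi=(1-\chi)S$, where $\chi$ is a smooth radial function that equals one near zero and is supported in the unit disc. Let $\Omega'$ be the set of lattice points with $0<|p|\le2J$, and let $M=|\Omega'|-1\asymp L$. For $p\in\Omega'$ with $|p|\le J$, put
\[
\mathcal L_p(h)=(p/h)^{M'}\prod_{p'\in\Omega'\setminus\{p\}}\frac{h-p'}{p-p'},
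\]
where $M'>M$ is a large constant multiple of $L$. This is a polynomial in $1/h$ of degree at most $M'$, with no constant term and with coefficients of size $L^{O(L)}$.

The $j$th nearest lattice point to $p$ is at distance at least $c\sqrt j$, so the product of the denominators is at least $(cJ)^M$ in modulus. For $|h|>2J$ we obtain
\[
|\mathcal L_p(h)|\le(J/|h|)^{M'}(C|h|/J)^M\le(J/|h|)^{2L}.
\]
Hence the even function $-\operatorname{Re}\sum_pJ^{2\phi}(\chi S)(p/J)\mathcal L_p(h)$ cancels $J^{2\phi}(\chi S)(h/J)$ exactly on $\Omega'$, and has $\ell^1$ norm at most $e^{-L}$ on $|h|>2J$. It equals $G_q$ for an admissible $q$, because
\[
\partial^{\phi+j}\bar\partial^{\phi}K(h)=(-1)^{\phi+j}\phi!\,(j-1)!\,h^{-j},\qquad j\ge1.\qedhere
\]
\end{proof}

\subsection{The lower bound}

\begin{lemma}[Comparison of laws]\label{lem:compare}
Let $V$ and $V'$ be the covariance forms of two centered Gaussian laws for the contrasts on $\Lambda_n$. Suppose that, for a real even function $\varrho$,
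\[
V(a)\gtrsim\int_{\T^2}|\hat a|^2|\lambda|^{-\alpha}\dd\lambda,\qquad
V'(a)-V(a)=\int_{\T^2}|\hat a|^2\varrho(\lambda)|\lambda|^{-\alpha}\dd\lambda .
\]
Then the squared total variation distance between the laws is at most
\[
CN\int_{\T^2}\varrho(\lambda)^2\max\{1,(n|\lambda|)^{2k-2\phi}\}\dd\lambda .
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

\begin{proposition}[Two nearly indistinguishable models]\label{prop:two}
Fix $\phi>0$, $R>0$ and $\eta>0$. There are $c_1,c_2>0$ such that the following holds for large $n$, with $L=\lfloor c_1\ell_N\rfloor$ and $\delta=c_2JN^{-1/2}$. For each $\phi_1>0$ there are smooth even densities $\kappa_0,\kappa_1\in\mathcal K_R$ and a number $\phi_1'$ with
\[
\log(\phi_1'/\phi_1)=-2\delta\log J+O(\delta)
\]
such that the laws under $(\phi_1,\phi,\kappa_0)$ and $(\phi_1',\phi+\delta,\kappa_1)$ are within total variation distance $\eta$.
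\end{proposition}

\begin{proof}
Take $\phi_1=1$. Since $\lfloor\phi+\delta\rfloor=k$, the two models have the same contrasts. Put $\theta=\min(\phi,1)$. Take $q$ from Lemma~\ref{lem:imitate}, and take $\kappa_0,\nu$ from Lemma~\ref{lem:realize} with $A\ge3/\theta$. Choose $c_1$ so that $L^{C_2L}\le N^{1/10}$. Then $\kappa_1=\kappa_0+\delta\nu/2$ is a probability density. Set
\[
\phi_1'=e^{\delta s_0}J^{-2\delta}c(\phi)/c(\phi+\delta),\qquad s(\omega)=s_0-2\log(J|\omega|).
\]
On $\R^2$ the two spectral densities differ by $c(\phi)|\omega|^{-\alpha}$ times
\[
e^{\delta s}\hat\kappa_1^2-\hat\kappa_0^2=\delta(s+\hat\kappa_0\hat\nu)+\mathcal R .
\]
Since $1-\hat\kappa_0^2\lesssim(L^{-A}|\omega|)^\theta$ and $|\hat\nu|\le N^{1/10}$,
\[
|\mathcal R|\lesssim\delta L^{-3}|s|\,|\omega|^\theta+\delta^2N^{1/5}(1+s^2)e^{\delta|s|}.
\]

Fix $\tau$ with $0<\tau<k+1-\phi$. We bound the contributions to the function $\varrho$ of Lemma~\ref{lem:compare}. The sum of $|\omega|^{-\alpha}\mathcal R(\omega)$ over $\omega\in\lambda+2\pi\Z^2$ converges because $\alpha-\theta>2$. It contributes $O(\delta J^{-1}|\lambda|^{-\tau})$.

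The first-order term is the spectral density of the kernel
\[
\delta\{J^{2\phi}S(h/J)+(K*\kappa_0*\nu)(h)\}.
\]
Only its values on $\Z^2$ affect the data. By Lemmas~\ref{lem:realize} and~\ref{lem:imitate}, these values are $\delta J^{2\phi}\Phi(h/J)$ plus an error of $\ell^1$ norm at most $2\delta e^{-L}$. The error contributes $O(\delta e^{-L})$ to $\varrho$.

Split $\Phi$ by a smooth dyadic partition of unity. By \eqref{eq:symbol}, the Fourier transform of piece $j\ge0$ is $O\{(1+j)^22^{j\alpha}(1+2^j|\xi|)^{-M}\}$ for every $M$. These bounds sum to
\[
O\bigl(|\xi|^{-\alpha}\min(|\xi|^{-\tau},|\xi|^{-2})\bigr).
\]
This is integrable against $|\hat a|^2=O(\min(1,|\xi|^{2k+2}))$, so the pieces may be summed to give a spectral density for $\Phi$ on contrasts. Rescaling by $J$, aliasing, and collecting the three contributions, we get
\[
|\varrho(\lambda)|\lesssim\delta\min\{(J|\lambda|)^{-\tau},(J|\lambda|)^{-2}\}+\delta J^{-1}|\lambda|^{-\tau}.
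\]

Since $\hat\kappa_0\ge1/2$ on $\T^2$, Lemma~\ref{lem:compare} applies. Its weight is at most $\max\{1,(J|\lambda|)^{2k-2\phi}\}$, and $2\tau+2\phi-2k<2$. The squared total variation distance is therefore at most $CN\delta^2/J^2=Cc_2^2$. Choose $c_2$ small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ID}(b)]
Apply Proposition~\ref{prop:two} with $\eta=1/2$ at an interior point of $\Theta$ with noninteger $\phi$. Then $\delta\asymp r_N$ and $\log J\asymp\log\log N$, and both parameter values lie in $\Theta$. Theorem~\ref{thm:lecam} gives the two bounds.
\end{proof}

\begin{remark}
Since $A$ may be arbitrarily large, the lower bounds persist if $R$ is any fixed negative power of $\log N$. The proof of the upper bound applies unchanged to signed $\kappa$ with mass one and bounded total variation.
\end{remark}

\section{From increasing to fixed domain}\label{sec:FD}

By self-similarity, FD data with parameters $(\phi_1,\phi_2,\kappa)$ have the law of ID data with parameters $(\tau_1,\phi_2,\kappa)$, where $\tau_1=\phi_1N^{-\phi_2}$. Let $(\widehat\tau_1,\widehat\phi_2)$ be the estimators of Section~\ref{sec:method} applied to FD data, and put $\widehat\phi_1^{\mathrm{FD}}=\widehat\tau_1N^{\widehat\phi_2}$.

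\begin{corollary}[FD minimax rates]\label{cor:FD}
In the FD design, uniformly over $\Theta\times\mathcal K_R$,
\[
\widehat\phi_2-\phi_2=O_p(r_N),\qquad
\log(\widehat\phi_1^{\mathrm{FD}}/\phi_1)=(\widehat\phi_2-\phi_2)\log(N/J^2)+O_p(r_N),
\]
with $J$ as in Section~\ref{sec:method}. The bounds of Theorem~\ref{thm:ID}(b) hold with $\log N$ in place of $\log\log N$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:ID}(a) is uniform over all positive scales, so it applies to $\tau_1$. For the lower bound, apply Proposition~\ref{prop:two} with scale $\tau_1$ and noninteger $\phi$. The two FD values of $\log\phi_1$ differ by $\delta\log N-2\delta\log J+O(\delta)\asymp r_N\log N$. This tends to zero, so both parameter values lie in $\Theta$.
\end{proof}

\section{Integer roughness and a faster testing rate}\label{sec:integer}

Fix $\phi_0\in(\phi_-,\phi_+)$. Consider testing $\phi_2=\phi_0$ against $|\phi_2-\phi_0|\ge\Delta_N$ within $\Theta\times\mathcal K_R$. The risk of a test is the sum of its two maximal error probabilities.

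\begin{theorem}[Separation rates]\label{thm:test}
Let $d_N=\ell_N^2N^{-1/2}$ if $\phi_0\notin\Z$, and $d_N=\ell_N^{1/2}N^{-1/2}$ if $\phi_0\in\Z$. In either design, for each $\eta\in(0,1)$ there are $c,C>0$ such that, for large $n$, some test has risk at most $\eta$ when $\Delta_N=Cd_N$, and every test has risk at least $1-\eta$ when $\Delta_N=cd_N$.
\end{theorem}

Proposition~\ref{prop:two} gives both lower bounds, and Theorem~\ref{thm:ID}(a) gives the upper bound for noninteger $\phi_0$. It remains to construct a test for $\phi_0=k\in\Z$. We write $K=K_k$, identify $\R^2$ with $\C$, and put $(b*F)(x)=\sum_hb(h)F(x-h)$ for a lattice function $b$.

\subsection{A stencil that annihilates all harmonic polynomials}

Define
\[
\sA(h)=(-1)^{h_1+h_2+h_1h_2}e^{-\pi|h|^2/2},\qquad h\in\Z^2,
\]
and let $\sB$ be the convolution of $k+1$ copies of $\sA$. Then $|\sB(h)|\lesssim e^{-c|h|^2}$.

\begin{lemma}[Localization]\label{lem:stencil}
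We have $\sum_h\sB(h)h^j\bar h^l=0$ whenever $\min(j,l)\le k$, and $\sum_h\sB(h)|h|^{2k+2}\ne0$. The function $\Psi=\sB*K$ on $\R^2$ satisfies $|\Psi(y)|\lesssim e^{-c|y|^2}$.
\end{lemma}

\begin{proof}
Poisson summation and Theorem~\ref{thm:hecke}, together with the invariance of $\Z^2$ under multiplication by $i$, give
\[
2\sum_{h\in2\Z^2}h^je^{-\pi|h|^2/2}=\sum_{h\in\Z^2}h^je^{-\pi|h|^2/2},\qquad j\ge0 .
\]
The sign of $\sA$ is positive exactly on $2\Z^2$, so $\sA$ annihilates every $h^j$ and $\bar h^j$. Moreover $\sum\sA(h)|h|^2<0$: the positive terms total less than $0.04$, while the four nearest neighbors contribute less than $-0.8$.

Expand a moment of $\sB$ into products of $k+1$ moments of $\sA$. A product is nonzero only if each factor contains both $h$ and $\bar h$. This proves the first two claims.

For $|x|<|y|$,
\begin{equation}\label{eq:logseries}
K(y-x)=\frac{2(-1)^{k+1}}{k!}\,|y-x|^{2k}\Bigl\{\log|y|-\operatorname{Re}\sum_{j\ge1}\frac{(x/y)^j}{j}\Bigr\}.
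\end{equation}
Each term, as a polynomial in $x$, is annihilated by $\sB$. In $\Psi(y)=\sum_x\sB(x)K(y-x)$ with $|y|$ large, the sites $|x|>|y|/2$ contribute $O(e^{-c|y|^2})$. On the other sites use \eqref{eq:logseries}, and let $c'$ be small. The terms with $j>c'|y|^2$ carry a factor $2^{-j}$. For each remaining term, the sum over $|x|\le|y|/2$ is minus the sum over $|x|>|y|/2$. There $|x/y|^j\le e^{c'|x|^2}$, and the Gaussian decay of $\sB$ finishes the proof.
\end{proof}

\subsection{The test}

Take $L=\lceil6\ell_N\rceil$ and $J=(C_3L)^{1/2}$, where $C_3$ is a large constant. Choose a real even $W\in C_c^\infty(\{1<|y|<2\})$ with
\begin{equation}\label{eq:W}
\int\widehat W(\xi)\,\xi_1^{2m}\xi_2^{2m}\log|\xi|\dd\xi\ne0 .
\end{equation}
This is possible because the integral is a nonzero multiple of $\int W(y)\,\partial_1^{2m}\partial_2^{2m}|y|^{-2}\dd y$.

\begin{lemma}[Weights at an integer]\label{lem:intweights}
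If $C_3$ is large, there are real weights $a$, supported in $J/2\le|h|\le3J$, such that
\[
\|a-\sB*W(\cdot/J)\|_{\ell^1}\le e^{-L},\qquad\sup_{|x|\le R'}|(a*K)(x)|\le N^{-2}.
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test} for $\phi_0=k$]
Let $U=\sum_ha(h)\widehat C(h)$. Then $\E U=\phi_1F(\phi)$, where
\[
F(\phi)=\int(a*K_\phi)\dd\mu=c(\phi)\int\hat a(\omega)\hat\mu(\omega)|\omega|^{-2-2\phi}\dd\omega .
\]
Lemma~\ref{lem:intweights} gives $F(k)=O(N^{-2})$, and $|F''|\lesssim\|a\|_{\ell^1}\lesssim J^2$. By Poisson summation and Lemma~\ref{lem:stencil}, for $\lambda\in\T^2$ and every $M$,
\[
\hat a(\lambda)=\hat{\sB}(\lambda)J^2\widehat W(J\lambda)+O(J^{-M}),\qquad
\hat{\sB}(\lambda)=b_0|\lambda|^{2k+2}+O(|\lambda|^{2k+3}),
\]
with $b_0\ne0$. Also $\hat\mu(\lambda)=\lambda_1^{2m}\lambda_2^{2m}+O(|\lambda|^{4m+2})$, and $\hat\mu\lesssim|\lambda|^{4m}$ on $\lambda+2\pi\Z^2$. Frequencies outside $\T^2$ thus contribute $O(J^{-4m-2})$ to $F'(k)$, and uniformly in $\kappa$,
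\[
F'(k)=-2c(k)b_0J^{-4m}\int\widehat W(\xi)\,\xi_1^{2m}\xi_2^{2m}\log(|\xi|/J)\dd\xi+o(J^{-4m}).
\]
The term in $\log J$ is zero because $W$ vanishes near the origin. By \eqref{eq:W}, $|F'(k)|\asymp J^{-4m}$.

For $|\phi-k|\le N^{-1/3}$, Taylor's theorem and Lemma~\ref{lem:variance} now give
\[
|\E U|\ge\phi_1\bigl(cJ^{-4m}|\phi-k|-CN^{-2}\bigr),\qquad\Var U\lesssim\phi_1^2J^{2-8m}/N .
\]
Reject if $|\widehat\phi_2-k|>\frac12N^{-1/3}$ or if $|U|>C'\widehat\phi_1J^{1-4m}N^{-1/2}$. By Theorem~\ref{thm:ID}(a), the first rule has vanishing size and detects $|\phi-k|>N^{-1/3}$, and $\widehat\phi_1/\phi_1\to1$ in probability. By Chebyshev's inequality, for large $C'$ the second rule has small size and detects the remaining alternatives with $|\phi-k|\ge CJN^{-1/2}$. Finally, $J\asymp\ell_N^{1/2}$. The test is scale invariant, so it serves in both designs.
\end{proof}

\section{Discussion}\label{sec:discussion}

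Ignorance of the point spread function costs exactly a factor $(\log N/\log\log N)^2$ in estimating the roughness. The order of this cost is the same whether the blur covers many pixels or a tiny part of one. The usable information sits at lags of order $\ell_N^2$. This also explains the two rates for the scale, since the fitted power law must be extrapolated from those lags to lag one in the ID design and to lag $n$ in the FD design. The hypothesis $\phi_2=1$, which corresponds to the thin-plate kernel, can be tested much more sharply than any neighboring noninteger value.

Our results are asymptotic. The constants in the constructions are large, and we make no claim about performance at practical grid sizes. We have not determined the minimax constant or a limit law. The lower bound uses blurs that are even but not radial, so the rate for a blur known to be isotropic remains open, as does the rate when $R$ grows with $n$.

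\appendix

\section{Statements of external theorems}\label{app:external}

\begin{theorem}[Bernstein and Chebyshev; see \citealp{DL}]\label{thm:poly}
A trigonometric polynomial $p$ of degree $j$ satisfies $\|p'\|_\infty\le j\|p\|_\infty$. If an algebraic polynomial $p$ of degree $j$ is bounded by one on $[-1,1]$, then $|p'(0)|\le j$, and $|p|\le4^j$ on $[-2,2]$.
\end{theorem}

\begin{theorem}[Minimum modulus; a case of \citealp{Levin}, Ch.~I, Thm.~11]\label{thm:minmod}
Let $f$ be entire, with $f(0)\ne0$ and $|f(\zeta)|\le Ce^{C|\zeta|^2}$. There is $C'$ such that, for every $\rho_0\ge1$, the inequality $\min_{|\zeta|=\rho}|f(\zeta)|\ge e^{-C'\rho_0^2}$ holds for a set of $\rho\in[\rho_0,2\rho_0]$ of positive measure.
\end{theorem}

\begin{theorem}[Hecke's identity; \citealp{SW}, Ch.~IV]\label{thm:hecke}
For $t>0$ and an integer $j\ge0$, with $\R^2$ identified with $\C$,
\[
\int_{\R^2}x^je^{-\pi t|x|^2}e^{-2\pi i\,\xi\cdot x}\dd x=(-i\xi)^jt^{-j-1}e^{-\pi|\xi|^2/t}.
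\]
\end{theorem}

\begin{theorem}[Two-point bounds; see \citealp{Tsybakov}, Ch.~2]\label{thm:lecam}
If two laws are within total variation distance $\eta$, the error probabilities of any test between them sum to at least $1-\eta$. If a real parameter differs by $2d$ between them, any estimator errs by at least $d$ with probability at least $(1-\eta)/2$ under one of them. By Pinsker's inequality, the total variation distance between $\mathcal N(0,\Sigma)$ and $\mathcal N(0,\Sigma')$ is at most an absolute constant times $\|\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma^{-1/2}\|_F$.
\end{theorem}

\section{Additional Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:expansion}]
We have $\hat\mu(\omega)=\omega_1^{2m}\omega_2^{2m}+O(|\omega|^{4m+2})$. So $\mu$ annihilates polynomials of degree less than $4m$ and acts on those of degree $4m$ as $\partial_1^{2m}\partial_2^{2m}$.

Put $z=h/|h|^2$ and $v=2z\cdot x-(z\cdot z)|x|^2$, so that $|h-x|^2=|h|^2(1-v)$. For noninteger $\phi$, the binomial series gives
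\[
C_Z(h)=\phi_1|h|^{2\phi}\int\sum_{j\ge2m}\frac{\Gamma(j-\phi)}{j!}\,v^j\,\mu(\mathrm dx),
\]
because the terms $j<2m$ have degree less than $4m$ in $x$. Both sides are continuous in $\phi$, the left by \eqref{eq:model}, so the formula also holds at integers.

The integral is holomorphic and uniformly bounded for $z\in\C^2$ with $|z|\le1/(4R')$. Cauchy's estimate gives the bound on its homogeneous parts $p_j$. The part of the integrand of degree $j$ in $z$ also has degree $j$ in $x$. Hence $p_j=0$ for $j<4m$, and
\[
|h|^{2\phi}p_{4m}(z)=\partial_1^{2m}\partial_2^{2m}K_\phi(h).
\]
Near $h=(1,0)$, the coefficient of $h_2^{2m}$ in $K_\phi(h)$ is $(-1)^m\Gamma(m-\phi)h_1^{2\phi-2m}/m!$. Differentiating gives $p_{4m}(1,0)=a_*(\phi)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:variance}]
Let $e_I(\omega)=|I|^{-1}\sum_{t\in I}e^{i\omega\cdot t}$. By Isserlis' formula and $2|xy|\le|x|^2+|y|^2$, the variance is at most a constant times
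\[
\iint|e_I(\omega)|^2|\hat b(\lambda)|^2f_Z(\lambda)f_Z(\omega-\lambda)\dd\lambda\dd\omega .
\]
By \eqref{eq:fZ}, $f_Z(\lambda)f_Z(\omega-\lambda)\lesssim\phi_1^2(|\lambda|^{2\gamma}+|\omega|^2)$. The claim follows from $\int|e_I|^2\lesssim1/N$ and $\int|e_I|^2|\omega|^2\lesssim1/(nN)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sampling}]
Assume $P\ne0$. Put $s=|u|^2/(4L^2)$ and
\[
\beta(s)=\sum_{j\le L}\binom{2L}{j}s^j(1-s)^{2L-j}.
\]
This polynomial lies in $[0,1]$ on $[0,1]$, is at least $1/2$ on $[0,1/2]$, and is divisible by $(1-s)^L$. Let $Q=P\beta(s)=(1-s)^LQ_1$, so that $\deg Q\le5L$ and $\deg Q_1\le3L$. Let $M$ be the maximum of $|Q|$ on $|u|\le2L$, attained at $u^*$. Then $\|P\|_L\le2M$.

On $|u|\le L$ we have $|Q_1|\le(4/3)^LM$. Chebyshev's bound along diameters gives $|Q_1|\le86^LM$ on $|u|\le2L$. Thus $1-s\ge1/86$ at $u^*$, so $u^*$ is at distance at least $cL$ from the boundary of the disc. Bernstein's inequality on segments of length $cL$ gives $|\nabla Q|\le CM$ within distance one of $u^*$.

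The map $h\mapsto u_h$ sends $J/(2L)\le|h|\le JL$ onto $1/L\le|u|\le2L$. Its derivative there has norm $J/|h|^2\le4/C_0$. So some $h\in\Omega$ satisfies $|u_h-u^*|\le C/C_0+2/L$. For large $C_0$ and $L$, this gives $|P(u_h)|\ge|Q(u_h)|\ge M/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
Let $P$ be as in (i), and write $[P]$ for its coefficient of $u_1^{4m}$. The function
\[
v\mapsto P\bigl(L\sin(v_1/L),L\sin(v_2/L)\bigr)
\]
is bounded by $\|P\|_L$ and is a finite sum of exponentials with frequencies in $[-1,1]^2$. Its Taylor coefficient of $v_1^{4m}$ is $[P]$. Since $\hat g_r(\xi)=\xi_1^{4m}/(4m)!$ on that square, its integral against $g_r$ is exactly $[P]$.

Let $\chi$ be a smooth cutoff that equals one on $2L^{-12m}\le|u|\le L/4$, is supported in $L^{-12m}\le|u|\le L/2$, and satisfies $|\partial^\beta\chi(u)|\le C_\beta|u|^{-|\beta|}$. Define
\[
\widetilde g_r(u)=\chi(u)\,g_r\Bigl(L\arcsin\frac{u_1}{L},L\arcsin\frac{u_2}{L}\Bigr)\prod_{l=1}^2\Bigl(1-\frac{u_l^2}{L^2}\Bigr)^{-1/2},
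\]
and $W_r(y)=|y|^{-4}\widetilde g_r(y/|y|^2)$. We have $|\partial^\beta\widetilde g_r(u)|\le C_{\beta,j}|u|^{-|\beta|}(1+|u|)^{-j}$, which gives the bounds in (ii). The convergence in (ii) is immediate.

Put $F(y)=W_r(y)P(y/|y|^2)$. Changing variables and using the rapid decay of $g_r$,
\[
\int F(y)\dd y=\int\widetilde g_rP=[P]+O(L^{-12m}\|P\|_L).
\]
Bernstein's trigonometric inequality and the chain rule give $|\partial^\beta P|\le C_\beta\|P\|_L$ on $|u|\le L/2$. Hence $\|\partial^\beta F\|_{L^1}\le C_\beta\|P\|_L$ for every $\beta$. By Poisson summation, $J^{-2}\sum_hF(h/J)$ differs from $\int F$ by $O(J^{-M}\|P\|_L)$ for every $M$. Using Lemma~\ref{lem:sampling}, we conclude that
\[
\Bigl|[P]-J^{-2}\sum_hW_r(h/J)P(u_h)\Bigr|\lesssim L^{-12m}\max_{h\in\Omega}|P(u_h)| .
\]
The expression inside the absolute value on the left is linear in $P$. By the Hahn--Banach theorem on $\ell^\infty(\Omega)$, it equals $\sum_\Omega e_r(h)P(u_h)$ for some $e_r$ satisfying (iii). This proves (i).
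\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:realize}]
Put $\varepsilon=L^{-A}$ and write $f_\varepsilon(x)=\varepsilon^{-2}f(x/\varepsilon)$. In this proof, the constants in $L^{O(L)}$ do not depend on $A$.

Let $b$ be the self-convolution of the probability density proportional to $\exp\{-1/(1-4|x|^2)\}$ on $|x|<1/2$. Then $b$ is positive exactly on the open unit disc, $\hat b\ge0$, and $\|\partial^\beta b\|_\infty\le C^{|\beta|+1}(|\beta|!)^2$. Set $\kappa_0=b_\varepsilon$.

\emph{Nonzero lags.} Let $p$ be the Taylor polynomial of degree $L$ of $1/\{\hat b(\omega)\hat b(\omega/2)\}$. Its coefficients are at most $C^L$. Define $f$ by $\hat f(\omega)=p(\omega)\hat b(\omega/2)$. Then $f$ is real, even and supported in $|x|\le1/2$, and its derivatives of order at most $C_1L$ are $L^{O(L)}$. The function $b*f$ has mass one and vanishing moments of orders $1,\dots,L$.

Put $\nu_1=q(\nabla)f_\varepsilon$. For $h\in\Z^2\setminus\{0\}$, the function $x\mapsto K(h-x)$ is holomorphic and $O(|h|^{2\phi+1})$ on the complex ball $|x|\le|h|/5$. By Cauchy's estimate, $(q(\nabla)K)(h-x)$ is at most $L^{O(L)}|h|^{2\phi+1}$ on $|x|\le|h|/10$. Expanding it to order $L$ and integrating against $(b*f)_\varepsilon$ gives
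\[
|(K*\kappa_0*\nu_1)(h)-G_q(h)|\le L^{O(L)}\varepsilon^L|h|^{-3}.
\]

\emph{Lag zero.} Here $|(K*\kappa_0*\nu_1)(0)|\le L^{O(L)}\varepsilon^{-C_1L}$. Put $M=(C_1+1)L$ and $\nu_2=(-\Delta)^Mb_{\varepsilon/2}$. Then
\[
(K*\kappa_0*\nu_2)(0)=c(\phi)\varepsilon^{2\phi-2M}\int|\omega|^{2M-\alpha}\hat b(\omega)\hat b(\omega/2)\dd\omega\ge c\,\varepsilon^{2\phi-2M},
\]
as is seen by restricting the integral to $|\omega|\ge1$. For $h\ne0$, moving the derivatives onto $K$ gives $|(K*\kappa_0*\nu_2)(h)|\le L^{O(L)}|h|^{-3}$.

Let $\nu=\nu_1-t\nu_2$, with $t$ chosen so that $(K*\kappa_0*\nu)(0)=0$. Then $|t|\le L^{O(L)}\varepsilon^L$. The total error over $\Z^2$ is $L^{O(L)}\varepsilon^L$, which is at most $e^{-L}$ when $A$ is large. Both $\nu_1$ and $\nu_2$ have integral zero. They are supported in $|x|\le\varepsilon/2$, where $\kappa_0\gtrsim\varepsilon^{-2}$, so $|\nu|\le L^{C_2L}\kappa_0$ for some $C_2$ depending on $A$.
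\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
Let $V_0(a)=\int_{\T^2}|\hat a|^2|\lambda|^{-\alpha}$, and let $(a_j)$ be a real $V_0$-orthonormal basis of the contrasts on $\Lambda_n$. Since $V\gtrsim V_0$, Theorem~\ref{thm:lecam} and Bessel's inequality bound the squared distance by a constant times
\[
\sum_{j,l}\Bigl|\int\varrho\,\hat a_j\overline{\hat a_l}\,|\lambda|^{-\alpha}\dd\lambda\Bigr|^2\le\int\varrho^2\sum_j|\hat a_j|^2\,|\lambda|^{-\alpha}\dd\lambda .
\]
The sum $\sum_j|\hat a_j(\lambda)|^2$ is the maximum of $|\hat a(\lambda)|^2$ over complex contrasts with $V_0(a)=1$.

Take $\chi\in C_c^\infty$ equal to one on $[0,1]^2$, and put $F_n(\lambda)=(2\pi)^{-2}\sum_t\chi(t/n)e^{i\lambda\cdot t}$. Then $\hat a=\hat a*F_n$ on $\T^2$, and $|\partial^\beta F_n(\lambda)|\lesssim n^{2+|\beta|}(1+n|\lambda|)^{-M}$ for every $M$. By the Cauchy--Schwarz inequality,
\[
|\partial^\beta\hat a(\lambda)|^2\lesssim n^{2+2|\beta|}(|\lambda|+1/n)^\alpha .
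\]
For $|\lambda|\ge1/n$ this gives $|\hat a|^2|\lambda|^{-\alpha}\lesssim N$. For $|\lambda|<1/n$, use the bound with $|\beta|=k+1$ and the vanishing of all lower derivatives of $\hat a$ at zero. This gives $|\hat a|^2|\lambda|^{-\alpha}\lesssim N(n|\lambda|)^{2k-2\phi}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:intweights}]
We make the Taylor polynomial of degree $L$ of $a*K$ vanish at the origin. In this proof, $C$ and $c$ do not depend on $C_3$.

\emph{Step 1: reproducing polyharmonic monomials.} For $\zeta,\zeta'\in\C$ put
\[
e_{\zeta,\zeta'}(x)=\exp(\zeta x+\zeta'\bar x),\qquad
H(\zeta,\zeta')=\int\Psi(x)e_{\zeta,\zeta'}(-x)\dd x .
\]
By Lemma~\ref{lem:stencil}, $H$ is entire and $|H|\le C\exp\{C(|\zeta|^2+|\zeta'|^2)\}$. The distribution $\Delta^{k+1}K$ is a nonzero multiple of the Dirac mass. Hence, for some $c_k\ne0$,
\begin{equation}\label{eq:H}
(\zeta\zeta')^{k+1}H(\zeta,\zeta')=c_k\sum_h\sB(h)e_{\zeta,\zeta'}(-h).
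\end{equation}
Comparing the coefficients of $(\zeta\zeta')^{k+1}$ shows that $H(0,0)\ne0$.

Restrict $e_{\zeta,\zeta'}$ to the lattice and convolve it with $\Psi$. The result is $e_{\zeta,\zeta'}(x)$ times a continuous $\Z^2$-periodic function, whose Fourier coefficient at $\xi\in\Z^2$ is $H(\zeta+\pi i\bar\xi,\zeta'+\pi i\xi)$. The right side of \eqref{eq:H} is unchanged by this shift of arguments. So if $\xi\ne0$ and $\zeta\notin\pi\Z^2$, that coefficient vanishes to order $k+1$ at $\zeta'=0$. If also $H(\zeta,0)\ne0$ and $l\le k$, the lattice function
\[
f_{\zeta,l}(h)=\partial_{\zeta'}^l\bigl\{e_{\zeta,\zeta'}(h)/H(\zeta,\zeta')\bigr\}\big|_{\zeta'=0}
\]
therefore satisfies $(f_{\zeta,l}*\Psi)(x)=\bar x^le^{\zeta x}$.

By Theorem~\ref{thm:minmod}, there is a circle $|\zeta|=\rho\in[L/J,2L/J]$, avoiding $\pi\Z^2$, on which $|H(\zeta,0)|\ge e^{-CL}$. For $l\le k$ and $j+l\le L$, put
\[
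f_{jl}=J^{-j-l}\frac{j!}{2\pi i}\oint_{|\zeta|=\rho}f_{\zeta,l}\,\zeta^{-j-1}\dd\zeta .
\]
Since $j!\le(\rho J)^j$,
\begin{equation}\label{eq:reproduce}
(f_{jl}*\Psi)(x)=(x/J)^j(\bar x/J)^l,\qquad|f_{jl}(h)|\le e^{CL+3L|h|/J}.
\end{equation}
Applying $\Delta^{k+1}$ shows that $\sB*f_{jl}=0$. Complex conjugation supplies such functions for the remaining indices of
\[
\mathcal I=\{(j,l):j+l\le L,\ \min(j,l)\le k\}.
\]

\emph{Step 2: truncation.} Let $(f,b)$ be either $(f_{jl},f_{jl}1_{|h|\le J})$ or $(0,W(\cdot/J))$. In both cases $b=f$ on $|h|\le J$, $b=0$ on $|h|>2J$, and $\sB*f=0$. Let $a[b]$ be the restriction of $\sB*b$ to $J/2\le|h|\le3J$. For $|h|\ge J$ we have $3L|h|/J\le3|h|^2/C_3$. So for large $C_3$, the Gaussian decay of $\sB$ and $\Psi$ gives
\[
\sum_h(1+|h|)^{2k+1}\bigl|(\sB*b-a[b])(h)\bigr|+\sup_{|x|\le J/4}\bigl|((b-f)*\Psi)(x)\bigr|\le e^{CL-cJ^2}.
\]
Since $(\sB*b)*K=b*\Psi$, it follows that
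\begin{equation}\label{eq:approx}
\sup_{|x|\le J/4}|a[b]*K-f*\Psi|\le e^{CL-cJ^2},\qquad\|a[b]\|_{\ell^1}\le e^{CL}.
\end{equation}

\emph{Step 3: exact cancellation.} Let $a$ be supported in the annulus. By \eqref{eq:logseries}, $a*K$ is given on $|x|\le J/4$ by a convergent series in the monomials $(x/J)^j(\bar x/J)^l$ with $\min(j,l)\le k$. Let $\mathcal J(a)$ be the vector of its coefficients indexed by $\mathcal I$.

For any such series, the angular Fourier coefficient of order $\pm j$ on the circle $|x|=sJ$ is $s^j$ times a polynomial of degree at most $k$ in $s^2$. Evaluating at $k+1$ fixed values of $s\in[1/8,1/4]$ bounds each coefficient indexed by $\mathcal I$ by $C8^L$ times the supremum of the series on $|x|\le J/4$.

By \eqref{eq:reproduce} and \eqref{eq:approx}, the vectors $\mathcal J(a[f_{jl}1_{|h|\le J}])$ are therefore within $e^{CL-cJ^2}$ of the standard basis of $\C^{\mathcal I}$, and $|\mathcal J(a[W(\cdot/J)])|\le e^{CL-cJ^2}$. The dimension $|\mathcal I|$ is $O(L)$. For large $C_3$ we can thus add to $a[W(\cdot/J)]$ a combination of the $a[f_{jl}1_{|h|\le J}]$, of $\ell^1$ norm at most $e^{-L}/2$, so that the sum $a$ has $\mathcal J(a)=0$. Since $K$ is real, we may replace $a$ by its real part.

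This gives the first bound of the lemma. For $|x|\le R'$, only terms of degree greater than $L$ remain in \eqref{eq:logseries}. Hence
\[
|(a*K)(x)|\le J^C(CR'/J)^{L-2k}\le N^{-3+o(1)},
\]
because $J\ge L^{1/2}$ and $L\ge6\ell_N$.
\end{proof}

\end{document}
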